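# Logarithmic Depth Is Necessary and Sufficient for Norm-Constrained Linear State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Without norm constraints, depth and width are interchangeable in linear state-space models (SSMs). We determine how much depth is needed under norm constraints, for scalar inputs and outputs. Every stable linear system with $n$ states and gain at most one can be approximated within $\varepsilon$, in operator norm, by an $l$-layer diagonal SSM with the same total number of states and norm at most $K\varepsilon^{-K/l}$. The constant $K$ is absolute: it does not depend on the size, depth or memory length of the target. Pure delays give a matching lower bound, up to the value of $K$. Hence depth $\Theta(\log(1/\varepsilon))$ is necessary and sufficient under a fixed norm budget.

The proof rests on a theorem about polynomials. Every polynomial without zeros in the closed unit disc is within relative error $\varepsilon$ of one, under the same degree bound, whose reflected zeros satisfy Carleson's interpolation condition with constant $\varepsilon^K$. This also gives a polynomial rate in the Garnett–Jones problem on interpolating Blaschke products.

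## 1 Introduction

A deep linear SSM is a stack of diagonal recurrences. Its transfer function is rational, so a partial fraction expansion generically turns it into a single diagonal layer. This conversion can be arbitrarily ill-conditioned. When poles crowd together, the shallow model produces its output by cancellation between very large terms.

Bao, Yu, Jiang and Li [1] therefore proposed to study depth under norm constraints. They showed that a shallow model with large weights can be rewritten as a deep one with smaller weights, and bounded the required depth in terms of the original weights. Those weights are unbounded even for systems of gain one. This leaves two questions. Is depth ever necessary? Does its benefit continue indefinitely as the target grows?

We answer both.

- Theorem 4.1 shows that the optimal norm at depth $l$ and accuracy $\varepsilon$ is $\varepsilon^{-\Theta(1/l)}$, up to constant factors, with no additional states.
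- Corollary 4.2 shows that the minimal depth under a norm bound $c$ has order $\log(1/\varepsilon)/\log c$.
- Theorem 4.3, the main technical result, shows that the poles of any stable system can be separated at polynomial cost in the accuracy. Corollary 4.4 extends this to lossless systems of infinite order.

## 2 Related works

**Depth in recurrent models.** Our starting point is [1]. Lizaire et al. [2] study how depth increases the memory of linear RNNs. Depth separations with nonlinear layers are known for state tracking [3] and function composition [4]. In our setting the obstruction is conditioning, and it is already present for linear maps.

**Approximate diagonalization.** Banks, Kulkarni, Mukherjee and Srivastava [5] proved a conjecture of Davies: an $n\times n$ contraction is within $\delta$ of a matrix with eigenvector condition number $O(n^{3/2}/\delta)$. Yu et al. [6] apply approximate diagonalization to SSMs. Bounds obtained this way depend on the state dimension. They also depend on the memory length, because slow modes amplify perturbations of the state matrix. Our bound has neither dependence.

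**Interpolating Blaschke products.** Garnett [7] and Jones [8] asked whether interpolating Blaschke products are uniformly dense in the inner functions. Marshall and Stray [9] showed that it suffices to approximate by finite products of them. Garnett and Nicolau [10] proved that they generate $H^\infty$. Hjelle and Nicolau [11] approximated the modulus of any inner function, and Nicolau and Suárez [12] proved related path-connectedness results. We need the optimal order of the interpolation constant, and control of the denominator itself.

We borrow several ideas. Sweeping zeros onto a Carleson contour and rounding the resulting measure comes from [11, 12]. The contour construction follows the stopping-time arguments of Carleson and Garnett [7, Ch. VIII]. Separating zeros by Frostman shifts of subproducts follows the approach of [9], and Lemma A.1 is a version of Mills' lemma [7, Ch. X].

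## 3 Problem Formulation

### 3.1 Deep Linear State-Space Models

An $l$-layer model maps a scalar input $u_0=x$ to a scalar output $u_l=y$ by
$$
h_j(t+1)=A_jh_j(t)+B_ju_{j-1}(t),\qquad u_j(t)=C_jh_j(t)+D_ju_{j-1}(t),\qquad 1\le j\le l .
$$
Each $A_j$ is diagonal, with entries in the open unit disc $\mathbb D$. Intermediate signals may be vectors; our construction uses two channels. The models of [1] are the case $C_j=A_j$, $D_j=B_j$, followed by a readout.

The *size* of the model is the dimension of $h=(h_1,\dots,h_l)$. Its transfer function $G(z)$ is the generating function of its convolution kernel. The $\ell^2\to\ell^2$ operator norm of the model is $\|G\|_\infty=\sup_{\mathbb D}|G|$.

Our targets are
$$
\mathcal S_n=\Big\{G=p/q:\ \deg p\le n,\ q(z)=\prod_{i=1}^n(1-\bar a_iz),\ a_i\in\mathbb D,\ \|G\|_\infty\le1\Big\}.
$$
This class contains every stable linear recurrent model with $n$ states and gain at most one, of any depth, diagonal or not.

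### 3.2 Norm-Constrained Hypothesis Space

Let $\mathcal R$ map a past input in $\ell^2$ to the present state. Let $\mathcal O$ map the present state to the future output in $\ell^2$, under zero input. Define $\mathcal H^n_{c,l}$ as the set of transfer functions of $l$-layer models of size at most $n$ such that
$$
\|\mathcal R\|\le c,\qquad\|\mathcal O\|\le c,\qquad\text{all entries of }B_j,C_j,D_j\text{ have modulus at most }c .
$$
The last condition is the entrywise constraint used in [1]. On its own, it lets a deep model hide a large internal gain by spreading it over layers. The first two conditions are the usual bounds on the controllability and observability Gramians. They say that states stay bounded and that errors in the state are not greatly amplified.

The worst-case norm needed at depth $l$ and accuracy $\varepsilon$ is
$$
c(l,\varepsilon)=\sup_{n\ge1}\ \sup_{G\in\mathcal S_n}\ \inf\big\{c:\ \|G-\tilde G\|_\infty\le\varepsilon\text{ for some }\tilde G\in\mathcal H^n_{c,l}\big\}.
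$$

## 4 Main Results

Throughout, $K$ denotes a positive absolute constant that may change between occurrences. All proofs are in Appendix A.

### 4.1 The Trade-off between Depth and Norm

**Theorem 4.1.** *For all $l\ge1$ and $0<\varepsilon\le1/2$,*
$$
K^{-1}\varepsilon^{-1/(Kl)}\le c(l,\varepsilon)\le K\varepsilon^{-K/l}.
$$
*The lower bound already holds for the delay $G(z)=z^{2l}$.*

For $l=1$, every deep model of gain at most one can thus be collapsed to one diagonal layer of the same size, with norm polynomial in $1/\varepsilon$.

Delays illustrate the rate. A chain of $n$ one-state layers realizes $z^n$ with norm one. The approximation $z^n/(1-\varepsilon z^n)$ has distinct poles, but they are crowded. If $l$ divides $n$, then
$$
1-\varepsilon z^n=\prod_{\zeta^l=1}\big(1-\zeta\varepsilon^{1/l}z^{n/l}\big).
$$
Giving each factor its own layer replaces $\varepsilon$ by $\varepsilon^{1/l}$ in the conditioning. The theorem says that no system is substantially harder than this one.

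### 4.2 Minimal Depth under a Norm Budget

Solving the two inequalities for $l$ gives the following.

**Corollary 4.2.** *There is an absolute constant $c_0$ such that, for $c\ge c_0$ and $0<\varepsilon\le1/2$,*
$$
\min\{l:\ c(l,\varepsilon)\le c\}=\Theta\left(\left\lceil\frac{\log(1/\varepsilon)}{\log c}\right\rceil\right),
$$
*with absolute implied constants.*

No fixed depth suffices at all accuracies. At any given accuracy, however, logarithmically many layers suffice for all targets.

### 4.3 Separating the Poles

Let $\rho(a,b)=|a-b|/|1-\bar ab|$ be the pseudohyperbolic distance. For a finite multiset $Z\subset\mathbb D$, put
$$
q_Z(z)=\prod_{a\in Z}(1-\bar az),\qquad \sigma(Z)=\min_{a\in Z}\prod_{b\in Z\setminus\{a\}}\rho(a,b).
$$
Carleson's constant $\sigma(Z)$ controls the conditioning of a diagonal layer with eigenvalues $\bar a$, $a\in Z$.

**Theorem 4.3.** *For every finite multiset $Z\subset\mathbb D$ and $0<\varepsilon\le1/2$, there is $Z'\subset\mathbb D$ with $|Z'|=|Z|$ such that*
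$$
\|q_Z/q_{Z'}-1\|_\infty\le\varepsilon,\qquad\sigma(Z')\ge\varepsilon^K .
$$

The proof has two main steps.

The first is a correction procedure. We enclose the crowded points by a contour and rearrange them, which creates an error on the contour. We then split all the points into about $N$ evenly distributed families. Each family is perturbed to cancel an equal share of the error.

Used once, this procedure gives a bound much worse than polynomial. The second step is to use it recursively. We map the inside of the contour to a half-plane and rearrange the points there using the result already proved at a lower accuracy. The correction then raises the accuracy, while almost preserving the ratio between crowding and $\log(1/\varepsilon)$. The losses in this ratio are summable.

### 4.4 Beyond Finite Order

An inner function is a bounded analytic function on $\mathbb D$ with unimodular boundary values almost everywhere. It is the transfer function of a lossless system, possibly of infinite order.

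**Corollary 4.4.** *For every inner function $\Theta$ and $0<\varepsilon\le1/2$, there is a Blaschke product $b$ with $\|\Theta-b\|_\infty\le\varepsilon$ and $(1-|a|^2)|b'(a)|\ge\varepsilon^K$ at every zero $a$.*

This answers the question of [7, 8] with an interpolation constant that is polynomial in the error and independent of $\Theta$.

## 5 Conclusion

Under norm constraints, the useful depth of a linear SSM is set by the required accuracy. It does not grow with the size, depth or memory of the system being represented.

The results have the following limitations.

- The constant $K$ from the proof is very large, and we do not determine the best exponent.
- We treat scalar inputs and outputs, complex eigenvalues and linear layers.
- The results concern representation. We report no experiments and make no claim about training.

## A Proofs of the theorems and lemmas

We write $X\lesssim Y$ for $X\le KY$. Section A.1 derives Theorem 4.1 from Theorem 4.3. The remaining sections prove Theorem 4.3 and Corollary 4.4.

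### A.1 From Separated Poles to Models

Let $b$ be a Blaschke product with finite zero multiset $Z$. Put $\mathcal K_b=\{p/q_Z:\deg p<|Z|\}=H^2\ominus bH^2$, so that $\mathcal K_{b\beta}=\mathcal K_b\oplus b\mathcal K_\beta$. The unit vector $e_a=\sqrt{1-|a|^2}/(1-\bar az)$ has distance $|b(a)|$ from $\mathcal K_b$.

We use the Carleson–Shapiro–Shields estimate ([13], [7, Ch. VII]). If $\sigma(Z)\ge s$, then $(e_a)_{a\in Z}$ is a basis of $\mathcal K_b$ whose Gram matrix has eigenvalues in
$$
\Big[\frac{s^2}{K\log(e/s)},\ K\log(e/s)\Big].\tag{1}
$$
Testing against the constant function gives
$$
\sum_{a\in Z}(1-|a|^2)\lesssim\log(e/s).\tag{2}
$$

**Lemma A.1.** *Give the pairs of a finite set symmetric nonnegative weights. The set can be partitioned into $l$ classes so that each element has at most $1/l$ of its total weight inside its own class.*

*Proof.* Minimize the total weight inside classes. An element violating the claim could be moved to its lightest class, lowering the total. ∎

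**Proof of Theorem 4.1, upper bound.** Let $G=p/q_Z$. Take $Z'$ from Theorem 4.3 and put $\tilde G=p/q_{Z'}$. Then $\|\tilde G-G\|_\infty\le\varepsilon$.

Lemma A.1, with weights $-\log\rho$, splits $Z'$ into $Z_1,\dots,Z_l$ with $\sigma(Z_j)\ge s:=\varepsilon^{K/l}$. Let $b_j$ be the corresponding Blaschke products and $b_{<j}=b_1\cdots b_{j-1}$. There are expansions
$$
b_j=b_j(0)+z\sum_{a\in Z_j}\xi_ae_a,\qquad \tilde G=\tilde G(0)+z\sum_j\sum_{a\in Z_j}\eta_a\,b_{<j}e_a .
$$
The spaces $b_{<j}\mathcal K_{b_j}$ are orthogonal. So the whole family $(b_{<j}e_a)$ satisfies (1), and $|\xi_a|,|\eta_a|\lesssim s^{-2}$.

Start with $v_0=x$ and $y_0=\tilde G(0)x$. Layer $j$ has one state for each $a\in Z_j$ and computes
$$
h_a(t+1)=\bar a\,h_a(t)+\sqrt{1-|a|^2}\,v_{j-1}(t),
$$
$$
v_j=b_j(0)v_{j-1}+\sum_{a\in Z_j}\xi_ah_a,\qquad y_j=y_{j-1}+\sum_{a\in Z_j}\eta_ah_a .
$$
The output $y_l$ has transfer function $\tilde G$, and $h_a$ has transfer function $zb_{<j}e_a$. Thus $\mathcal R\mathcal R^*$ has eigenvalues in the interval (1). Since $\|\mathcal O\mathcal R\|\le\|\tilde G\|_\infty\le2$, both $\|\mathcal R\|$ and $\|\mathcal O\|$ are $\lesssim s^{-2}$. ∎

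**Proof of Theorem 4.1, lower bound.** Let $n=2l$, and suppose $\tilde G\in\mathcal H^n_{c,l}$ satisfies $\|\tilde G-z^n\|_\infty\le\varepsilon$. The past-to-future operator of $z^n$ has $n$ singular values equal to one. So $\mathcal O\mathcal R$ has $n$ singular values at least $1/2$. The model therefore has exactly $n$ states, and the $n$ singular values of $\mathcal R$ lie in $[1/(2c),c]$.

Let $Z_j$ consist of the conjugated diagonal entries of $A_j$, with Blaschke product $b_j$. Let $\beta_a$ be the Blaschke factor at $a$. The state belonging to $a\in Z_j$ has transfer function $zf_a$ with $f_a\in\mathcal K_{b_{<j}\beta_a}$. Hence
$$
f_a\in\mathcal K_{b_{<j}}+\gamma\, b_{<j}e_a\quad\text{for some }|\gamma|\le c .
$$
By a dimension count, the other states of the first $j$ layers give a basis of $\mathcal K_{b_{<j}b_j/\beta_a}$. Computing the distance from $f_a$ to this space gives $1/(2c)\le c\,|(b_j/\beta_a)(a)|$. So $\sigma(Z_j)\ge s:=1/(2c^2)$.

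Let $a_0\in Z_j$ have least modulus. Every other $a\in Z_j$ satisfies $|a|\ge\rho(a,a_0)/2$. Use this for the points with $|a|\le1/2$, of which there are $\lesssim\log(e/s)$ by (2). Use (2) directly for the rest. This gives
$$
\prod_{a\in Z_j\setminus\{a_0\}}|a|\ge(s/2)^K .
$$

Put $b=b_1\cdots b_l$. On the circle, $b\overline{\tilde G}$ is the boundary value of an analytic function $F$ with $\|F\|_\infty\le2$. Also $\|b-z^nF\|_\infty\le\varepsilon$. Hence $|b|\le3\varepsilon$ on $|z|=\varepsilon^{1/n}$, and Jensen's formula gives
$$
3\varepsilon\ge\prod_j\prod_{a\in Z_j}\max(|a|,\varepsilon^{1/n})\ge\varepsilon^{1/2}(4c^2)^{-Kl}.
$$
Solving for $c$ proves the bound. ∎

### A.2 Potentials in the Half-Plane

We now work in the upper half-plane $\mathbb H$, where $\rho(z,w)=|z-w|/|z-\bar w|$. For a finite multiset $Z\subset\mathbb H$, put
$$
P_Z(z)=\prod_{a\in Z}(z-a),\qquad b_Z=P_Z/P_{\bar Z}.
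$$
If $|Z|=|Z'|$, let $\varphi_{Z,Z'}=\log(P_{Z'}/P_Z)$ be the branch on the closed lower half-plane that vanishes at infinity. Then $d(Z,Z')=\sup_{\mathbb R}|\varphi_{Z,Z'}|$ is a metric.

The parameter $r$ is always larger than a suitable absolute constant, except in the notation $g_1$ and $U^1$. Put $g=-\log\rho$ and $g_r=\min(g,r)$. For a positive measure $\mu$, define
$$
U_\mu(z)=\int g(z,a)\,d\mu(a),\qquad U^r_\mu(z)=\int g_r(z,a)\,d\mu(a).
$$
We identify multisets with counting measures, so $U_Z=-\log|b_Z|$. The following facts hold for finite, compactly supported $\mu$.

**(P1)** $U^r_\mu(z)$ is the mean of $U_\mu$ over the circle $\rho(z,\cdot)=e^{-r}$, with respect to harmonic measure at $z$. The function $U^r_\mu$ is superharmonic and satisfies $|\nabla U^r_\mu|\lesssim e^rU^r_\mu/\operatorname{Im}z$. By the maximum principle, it attains its maximum within $\rho$-distance $e^{-r}$ of $\operatorname{supp}\mu$.

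**(P2)** If $\rho(z,z')\lesssim e^{-r}$, then $U^r_\mu(z')\le(1+K/r)U^r_\mu(z)$. Indeed, if $\rho(z,a)\le e^{-r/2}$, the kernel is at least $r/2$ and changes by $O(1)$. Otherwise Harnack's inequality applies. Similarly, $U^1_\mu$ changes by a bounded factor over bounded hyperbolic distances.

For a dyadic interval $I$, define the *tile* $T_I=I\times[|I|,2|I|)$ and the *box* $Q_I=I\times(0,2|I|)$. The Carleson norm of a measure is $\sup_I|\mu|(Q_I)/|I|$. For a bounded function $\nu$ with compact support in $\mathbb H$, put
$$
\|\nu\|_*=\sup_I\frac1{|I|}\sum_{J\subseteq I}|J|^2\sup_{T_J}|\nu|,\qquad \mathcal C\nu(z)=\int\frac{\nu(w)}{z-w}\,dA(w).
$$

We use two standard properties of a positive measure $\mu$ of Carleson norm one [7, Chs. I and VI]. First, $\int\operatorname{Im}z\,|z-\bar w|^{-2}d\mu(w)\lesssim1$. Second, the Poisson integral of a positive measure $\omega$ on $\mathbb R$ exceeds $t$ on a set of $\mu$-measure $\lesssim\omega(\mathbb R)/t$. They imply
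$$
\int\Big|\frac1{z-w}-\frac1{\bar z-w}\Big|\,|\nu|\,dA\lesssim\|\nu\|_*,\qquad
\int_{\{U_\mu>1\}}|\nu|\,dA\lesssim\|\nu\|_*\int\operatorname{Im}a\,d\mu(a),\tag{3}
$$
for every $z\in\mathbb H$ and every positive $\mu$. In both inequalities, the singular part of the kernel is integrated using $|\nu(w)|\lesssim\|\nu\|_*/\operatorname{Im}w$. In the second, the remaining part satisfies $g_1(z,a)\lesssim\operatorname{Im}a\operatorname{Im}z/|z-\operatorname{Re}a|^2$, which is $\operatorname{Im}a$ times a Poisson kernel.

### A.3 Splitting, Contours and Correction

**Lemma A.2 (splitting).** *For each finite multiset $Z$ and real $N\ge1$, there are disjoint $S_1,\dots,S_{\lfloor N\rfloor}\subseteq Z$ such that, everywhere in $\mathbb H$,*
$$
\Big|U^r_{S_k}-\frac{U^r_Z}N\Big|\lesssim\frac{U_Z^r}{Nr}+r^4 .
$$

*Proof.* Cut each tile $T_I$ into dyadic squares of side comparable to $|I|/r$. These squares form horizontal rows. Order $Z$ row by row, then by squares from left to right, and within each square by a depth-first traversal of its dyadic subsquares. Let $S_k$ consist of the points with indices $\lfloor jN\rfloor+k$, $j\in\mathbb Z$.

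Let $X$ be a run of consecutive squares in one row, or a dyadic subsquare of one square. The points in $X$ have consecutive indices, so
$$
\big||S_k\cap X|-|Z\cap X|/N\big|\le1.\tag{4}
$$

Fix $z$. Subdivide the squares meeting $\{\rho(z,\cdot)\le1/2\}$ until every piece $X$ has $\rho$-diameter at most $r^{-1}\max(\rho(z,X),e^{-r})$. There are $O(r^2)$ pieces at each of $O(r)$ distance scales. On every piece, and on every undivided square, replace $g_r(z,\cdot)$ by its value at the centre. This changes it by a factor $1+O(1/r)$, which accounts for the first error term.

For the resulting step function, (4) bounds the discrepancy from the pieces by $O(r^3)\cdot r$. Now consider the undivided squares of a row at height $y$. The values are monotone on each side of $z$ and are $\lesssim\min(y/\operatorname{Im}z,\operatorname{Im}z/y)$. Summation by parts and (4) bound the discrepancy of the row by a constant times this quantity. The sum over all rows is $O(r)$. ∎

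Next cut each tile $T_I$ into equal dyadic squares of side between $20e^{-r}|I|$ and $40e^{-r}|I|$. We call their closures *cells*. Each cell contains the disc of $\rho$-radius $2e^{-r}$ about its centre.

**Lemma A.3 (contour).** *For each finite $Z$ and $L>0$, there is a finite union of cells $E$, with connected complement in $\mathbb C$, such that $\Gamma=\partial E$ satisfies:*

1. *$U_Z^r\le L$ outside $E$, and $U^r_Z\ge(1-K/r)L$ on $\Gamma$;*
2. *arclength on $\Gamma$ has Carleson norm at most $e^{Kr}$.*

*Proof.* Put $\delta=1/r$, $u=\min(U^r_Z/L,1)$ and $\mu=-\Delta u\ge0$. The measure $\mu$ has compact support, and $u$ vanishes on $\mathbb R$. Write $y$ for the imaginary part.

*Flat intervals.* We have $\Delta(1-u)^2\ge2|\nabla u|^2$. Green's formula against $y\chi$, with $\chi$ a smooth cutoff of a box, shows that $y|\nabla u|^2dA$ has Carleson norm $\lesssim1$.

Call $I$ *flat* if $u$ oscillates by at most $\delta^3$ on $R_I=3I\times[\delta^3|I|,4|I|]$. Suppose $I$ is not flat. By the gradient bound in (P1), $R_I$ contains two squares of side $e^{-2r}|I|$ on which the values of $u$ differ by at least $\delta^3/2$. Poincaré's inequality then gives $|I|\le e^{Kr}\int_{R_I}y|\nabla u|^2dA$. The rectangles $R_I$ have overlap $O(\log r)$, so
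$$
\sum_{J\subseteq I,\ J\text{ not flat}}|J|\le e^{Kr}|I|.\tag{5}
$$

*A supermartingale.* Put $m_I=|I|^{-1}\int_{Q_I}y\,d\mu$. This is a nonnegative dyadic supermartingale, and it tends to zero as $|I|\to\infty$. For any constant $t$, Green's formula gives
$$
\int y\chi\,d\mu=t\int_{\mathbb R}\chi\,dx-\int(u-t)\Delta(y\chi)\,dA .
$$
Choose cutoffs above and below the indicator of $Q_I$, with transitions of width $\delta|I|$ along its top and sides. Then $|\Delta(y\chi)|\lesssim\delta^{-2}/|I|$. If $I$ is flat and $t$ is a value of $u$ on $R_I$, the integral of $|u-t|$ over the support of $\chi$ is $\lesssim\delta^3|I|^2$. Therefore, for an absolute constant $K_0\ge1$,
$$
|m_I-u|\le K_0\delta\quad\text{on }R_I,\text{ for flat }I.\tag{6}
$$

*Stopping times.* Descend the dyadic tree, starting in the state "off". Switch on when $m_I\ge1-K_0\delta$, and switch off again when $m_I\le1-2K_0\delta$. Below an off-switch $I$, the next on-switches have total length at most $(1-K_0\delta)|I|$, by the supermartingale inequality. Hence the switching intervals inside any $I$ have total length $\lesssim r|I|$.

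Let $E_0$ be the union of the closed flat tiles that are on, and of the cells of non-flat tiles that meet $\{u=1\}$. By (6) and (P2), $E_0$ contains $\{u=1\}$, and $u\ge1-K\delta$ on $E_0$. In particular $E_0$ is compact in $\mathbb H$.

If two adjacent tiles have different states, their common edge lies on $\partial Q_J$ for a switching interval $J$. So $\partial E_0$ is covered by these box boundaries and the cell edges of non-flat tiles. A box $Q_J$ with $J\not\subseteq I$ has no boundary in the interior of $Q_I$. The two packing estimates therefore bound the Carleson norm of arclength on $\partial E_0$ by $e^{Kr}$.

Let $E$ be $E_0$ with its holes filled. Then $\partial E\subseteq\partial E_0$, and both claims follow. ∎

The next lemma approximates a Cauchy transform uniformly by a rational function with prescribed poles.

**Lemma A.4 (linear correction).** *Suppose $b_S=\beta b$, where $\beta$ and $b$ are finite Blaschke products and $|\beta|\le e^{-10}$ on $\operatorname{supp}\nu$. There is $q=p/P_S$, with $\deg p<|S|$, such that*
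$$
\sup_{\mathbb R}|q-\mathcal C\nu|\lesssim\|\nu\|_*\sup_{\operatorname{supp}\nu}|b| .
$$

*Proof. Step 1.* Let $W$ be rational, analytic on $\overline{\mathbb H}$, divisible by $\beta$, and $O(|z|^{-4})$ at infinity. We claim that
$$
\int|W|^{1/2}|\nu|\,dA\lesssim\|\nu\|_*\int_{\mathbb R}|\operatorname{Re}\sqrt W|\,dx .\tag{7}
$$
The right side does not depend on the choice of square root. Define
$$
\psi(w)=\frac1{2\pi}\int_0^{2\pi}\log|1+w\sin^2\theta|\,d\theta=2\log\Big|\frac{1+\sqrt{1+w}}2\Big|,
$$
with the principal square root. The function $\psi(w)-\log|w/4|$ is nonnegative, and it is at most $2$ for $|w|\ge1$.

For $t>0$, let $\mu_t$ be the average over $\theta$ of the counting measures of the zeros of $1+t^{-2}W\sin^2\theta$ in $\mathbb H$. Writing $\mathcal P$ for the Poisson integral, we have
$$
\psi(W/t^2)=\mathcal P[\psi(W/t^2)]-U_{\mu_t},\qquad\log|W|\le\mathcal P[\log|W|]+\log|\beta| .
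$$
Subtracting gives
$$
\psi(W/t^2)-\log|W/(4t^2)|\ge\log(1/|\beta|)-U_{\mu_t}.
$$
Thus $U_{\mu_t}\ge8$ on $\operatorname{supp}\nu\cap\{|W|>t^2\}$.

Evaluating the first identity at $iy$ and letting $y\to\infty$ gives $2\pi\int\operatorname{Im}a\,d\mu_t=\int_{\mathbb R}\psi(W/t^2)\,dx$. By (3),
$$
\int_{\{|W|>t^2\}}|\nu|\,dA\lesssim\|\nu\|_*\int_{\mathbb R}\psi(W/t^2)\,dx .
$$
Now integrate over $t$. The identity $\int_0^\infty\log|1+\zeta^2/t^2|\,dt=\pi|\operatorname{Re}\zeta|$ gives $\int_0^\infty\psi(w/t^2)\,dt=2|\operatorname{Re}\sqrt w|$. Fubini's theorem applies because $\int_0^\infty|\psi(w/t^2)|\,dt\lesssim|w|^{1/2}$. This proves (7).

*Step 2.* Let $F,H$ be rational, analytic on $\overline{\mathbb H}$, and $O(|z|^{-2})$. Put $f=b_SF+\bar H$ on $\mathbb R$. For a pointwise square root $s$ of $\beta$ on $\mathbb R$, we have $\overline{sb}\,f=sF+\overline{sbH}$. Hence
$$
|\operatorname{Re}\,s(F+bH)|\le|f|,\qquad|\operatorname{Im}\,s(F-bH)|\le|f| .
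$$
Apply (7) to $W=\beta(F+bH)^2$ and to $W=-\beta(F-bH)^2$, and add. We obtain $\int|\beta|^{1/2}|F||\nu|\,dA\lesssim\|\nu\|_*\|f\|_1$. By the residue theorem,
$$
\Big|\int_{\mathbb R}f\,\mathcal C\nu\,dx\Big|=2\pi\Big|\int b_SF\nu\,dA\Big|\lesssim\|\nu\|_*\sup_{\operatorname{supp}\nu}|b|\cdot\|f\|_1 .
$$

By Hahn–Banach there is $u\in L^\infty(\mathbb R)$, with $\|u\|_\infty\lesssim\|\nu\|_*\sup_{\operatorname{supp}\nu}|b|$, such that $q_0=\mathcal C\nu-u$ annihilates all such $f$. The allowed $F,H$ are dense in $H^1$, so $\bar q_0$ and $b_Sq_0$ lie in $H^\infty(\mathbb H)$. Consequently $P_Sq_0$ extends to an entire function, which is a polynomial of degree at most $|S|$. Since $|q_0(\infty)|\le\|u\|_\infty$, we may take $q=q_0-q_0(\infty)$. ∎

**Lemma A.5 (nonlinear correction).** *For every $K_1$ there is $K_2$ such that the following holds for all large $r$. Suppose $U_S^r\ge r^5-K_1r^4$ on $\operatorname{supp}\nu$, and $\|\nu\|_*\le e^{-K_2r^4}$. Put $\gamma=\|\nu\|_*e^{-r^5+K_2r^4}$. Then there is $S'$ with $|S'|=|S|$ such that*
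$$
\sup_{\mathbb R}|\varphi_{S,S'}-\mathcal C\nu|\le\gamma,\qquad|b_{S'}|\ge\tfrac12(|b_S|-5\gamma)\ \text{ in }\mathbb H .
$$

*Proof.* We may assume $\nu\ne0$. Let $\mathcal X$ be the set of pairs $(t,Y)$ with $t\in[0,1]$, $|Y|=|S|$ and $\sup_{\mathbb R}|\varphi_{S,Y}-t\,\mathcal C\nu|\le t\gamma$. It contains $(0,S)$. It is compact, because $|P_Y/P_S|$ is uniformly bounded above and below on $\mathbb R$. Choose $(t,Y)\in\mathcal X$ with $t$ maximal.

*Interior bounds.* Put $V(z)=\exp\big(-t(\mathcal C\nu(z)-\overline{\mathcal C\nu(\bar z)})\big)$. By (3), $1/2\le|V|\le2$ in $\mathbb H$. The function $\Phi=b_YV-b_S$ satisfies $|\Phi|\le2\gamma$ on $\mathbb R$ and $\bar\partial\Phi=-\pi t\nu\,b_YV$. The function
$$
\Phi(z)-\frac1\pi\int\Big(\frac1{z-w}-\frac1{\bar z-w}\Big)\bar\partial\Phi(w)\,dA(w)
$$
is bounded and harmonic, with the same boundary values as $\Phi$. So (3) gives
$$
\|\Phi\|_\infty\le2\gamma+K\|\nu\|_*\big(e^{-r^5+K_1r^4}+\|\Phi\|_\infty\big).
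$$
If $K_2\ge K_1+1$, it follows that $\|\Phi\|_\infty\le5\gamma$. Thus
$$
\tfrac12(|b_S|-5\gamma)\le|b_Y|\le2(|b_S|+5\gamma).
$$

*Reaching $t=1$.* We have $\gamma\le e^{-r^5}$. The upper bound on $|b_Y|$, together with (P1) and (P2), gives $U^r_Y\ge r^5-O(r^4)$ on $\operatorname{supp}\nu$. The constants here and below depend on $K_1$ but not on $K_2$.

Apply Lemma A.2 to $Y$ with $N=r/K_3$, where $K_3$ is a large absolute constant. Let $\beta$ be the Blaschke product of one part, and put $b=b_Y/\beta$. On $\operatorname{supp}\nu$ we then have $|\beta|\le e^{-10}$ and $|b|\le e^{-r^5+O(r^4)}$. For $K_2$ large, Lemma A.4 gives $q=p/P_Y$ with $\sup_{\mathbb R}|q-\mathcal C\nu|\le\gamma/2$.

For small $s>0$, the polynomial $P_Y(1+sq)$ is monic and has all its zeros in $\mathbb H$. Moreover $\log(1+sq)=sq+O(s^2)$ uniformly on $\mathbb R$. If $t<1$, this yields an element of $\mathcal X$ at time $t+s$, contradicting maximality. Hence $t=1$, and we take $S'=Y$. ∎

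### A.4 Amplifying the Accuracy

Let $E$ and $\Gamma$ be as in Lemma A.3. The components $\Omega$ of the interior of $E$ are simply connected polygonal domains. Write $g_\Omega$ for their Green functions.

Call $Z'$ a *$\tau$-replacement* of $Z$ if the two agree outside $E$, and there is a complex measure $\nu_0$ on $\Gamma$, with $|\nu_0|\le\tau\,ds$, such that
$$
\sum_{a\in Z'\cap E}f(a)-\sum_{a\in Z\cap E}f(a)=\int f'\,d\nu_0\qquad\text{for all }f\text{ analytic near }E.\tag{8}
$$
Taking $f=1$ shows that $|Z'|=|Z|$. A subset of a domain is *$R$-dense* if every point is within distance $R$ of it, in the hyperbolic metric of that domain.

**Lemma A.6 (amplification).** *There is an absolute constant $K_*$ with the following property for all large $r$. Let $N\ge1$, $L=Nr^5$, $0\le M\le L$, $0\le R\le2$ and $\tau>0$ satisfy*
$$
M/N+K_*r^4\le\log(N/\tau).\tag{9}
$$
*Let $E$ be given by Lemma A.3, and let $Z'$ be a $\tau$-replacement of $Z$. Suppose that, in each $\Omega$, the set where $\sum_{a\in Z'\cap\Omega}g_\Omega(\cdot,a)\le M$ is $R$-dense. Then there is $Z''$ such that*
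$$
d(Z,Z'')\le\tau e^{-r^5+K_*r^4},
$$
*and the set $\{U_{Z''}\le(1+K_*/r)(L+M)\}$ is $(R+3e^{-r})$-dense in $\mathbb H$.*

*Proof. The potential near $\Gamma$.* Let $c$ be the centre of a cell not contained in $E$. On $E$ we have $g_r(c,\cdot)=\operatorname{Re}f$, where $f(w)=\log\frac{w-\bar c}{w-c}$. This logarithm is single-valued near $E$, because the complement of $E$ is connected. Also $|f'(w)|\le2e^r\operatorname{Im}c/|w-\bar c|^2$ on $\Gamma$. By (8) and (9),
$$
|U^r_{Z'}(c)-U^r_Z(c)|\le\tau e^{Kr}\le N\le L/r .
$$
Every point of $\Gamma$ lies in such a cell. Hence (P2) gives
$$
U^r_{Z'}\ge(1-K/r)L\ \text{ near }\Gamma,\qquad U^r_{Z'}\le(1+K/r)L\ \text{ near }\mathbb H\setminus\operatorname{int}E,\tag{10}
$$
where "near" means within $\rho$-distance $e^{-r}$.

*The potential inside $E$.* Form a measure $\mu$ from $Z'$ by replacing each point $a$ in a component $\Omega$ with its harmonic measure $\omega_a$ on $\partial\Omega$. Then $U^r_\mu(c)=U^r_{Z'}(c)$ at the centres above. Since $\mu$ is supported outside $\operatorname{int}E$, (P1) and (P2) give $U^r_\mu\le(1+K/r)L$ everywhere.

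Let $w\in\Omega$ not be near $\Gamma$, so that $g_r(w,\cdot)=g(w,\cdot)$ outside $\Omega$. For $a\in\Omega$,
$$
g_r(w,a)-\int g_r(w,\cdot)\,d\omega_a\le g_\Omega(w,a).
$$
For $a$ in another component, the left side is zero. Thus
$$
U^r_{Z'}(w)\le U^r_\mu(w)+\sum_{a\in Z'\cap\Omega}g_\Omega(w,a).
$$
The inclusion $\Omega\subset\mathbb H$ decreases hyperbolic distances. Together with (10), this shows that
$$
\mathcal G=\{U^r_{Z'}\le(1+K/r)L+M\}\quad\text{is }R\text{-dense in }\mathbb H .
$$

*Correction.* Apply (8) with $f(w)=\log(x-w)$. This gives $\varphi_{Z,Z'}(x)=-\int d\nu_0(w)/(x-w)$ on $\mathbb R$. Spread the mass of $\nu_0$ at $w$ uniformly over the Euclidean disc with centre $w$ and radius $e^{-r}\operatorname{Im}w$. The resulting density $\nu$ is supported near $\Gamma$, and
$$
\|\nu\|_*\le\tau e^{Kr},\qquad\varphi_{Z,Z'}=-\mathcal C\nu\ \text{ on }\mathbb R .
$$

Split $Z'$ by Lemma A.2. Each part satisfies
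$$
U^r_{S_k}\ge r^5-K_1r^4\ \text{ on }\operatorname{supp}\nu,\qquad U^r_{S_k}\le r^5+M/N+K_1r^4\ \text{ on }\mathcal G,
$$
with $K_1$ absolute. For $K_*$ large, (9) lets us apply Lemma A.5 to each $S_k$ with the density $\nu/\lfloor N\rfloor$. It also ensures that the resulting error satisfies
$$
10\gamma\le e^{-r^5-M/N-K_1r^4}.\tag{11}
$$
Let $Z''$ be $Z'$ with every $S_k$ replaced by $S_k'$. Then $\varphi_{Z,Z''}=-\mathcal C\nu+\sum_k\varphi_{S_k,S_k'}$, so
$$
d(Z,Z'')\le\lfloor N\rfloor\gamma\le\tau e^{-r^5+K_*r^4}.
$$

*The new potential.* Let $w\in\mathcal G$. By (P1), for each $k$ there is $w_k$ with $\rho(w,w_k)=e^{-r}$ and $U_{S_k}(w_k)\le U^r_{S_k}(w)$. By (11) and Lemma A.5, $|b_{S_k'}(w_k)|\ge|b_{S_k}(w_k)|/4$. Hence (P2) gives
$$
U^r_{S_k'}(w)\le(1+K/r)\big(U^r_{S_k}(w)+2\big).
$$
Summing, and including the unmoved points,
$$
U^r_{Z''}(w)\le(1+K/r)\big(U^r_{Z'}(w)+2N\big)\le(1+K_*/r)(L+M).
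$$
By (P1), $U_{Z''}$ obeys the same bound at some point at $\rho$-distance $e^{-r}$ from $w$. ∎

**Lemma A.7 (logarithmic crowding).** *For every $\lambda\ge1$ and every finite $Z\subset\mathbb H$, there is $Z'$ with $d(Z,Z')\le e^{-\lambda}$ and $\sup U^1_{Z'}\lesssim\lambda$.*

*Proof.* Let $\mathrm P(\lambda,M,R)$ be the following statement: every finite $Z$ admits $Z'$ such that $d(Z,Z')\le e^{-\lambda}$ and $\{U_{Z'}\le M\}$ is $R$-dense.

*Base case: for every $\lambda$, $\mathrm P(\lambda,M,1)$ holds with some finite $M$.* Take $r$ large, $N=e^{K_*r^4}$ and $L=Nr^5$, and construct $E$.

For each $\Omega$, the measure $\sum_{a\in Z\cap\Omega}\omega_a$ has integer mass and no atoms. Traverse $\partial\Omega$, and let $m$ be the cumulative mass. Replace the points of $Z\cap\Omega$ by the boundary points at which $m$ first reaches $1,2,\dots$. Integration by parts shows that $\sum f(a)$ changes by $\int_{\partial\Omega}(m-\lfloor m\rfloor)\,df$.

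This is a $1$-replacement with no points in any $\Omega$. Lemma A.6 applies with $M=R=0$ and $\tau=1$. The resulting exponent $r^5-K_*r^4$ can be made arbitrarily large.

*Inductive step.* Suppose $\mathrm P(\lambda,\alpha\lambda,R)$ holds, with $\alpha\ge1$, $R\le2$, and $\lambda$ above an absolute constant $\lambda_0$. Set
$$
r=\lambda^{2/9},\qquad N=\frac\alpha{1-K_*\lambda^{-1/9}},\qquad M=\alpha\lambda,\qquad\tau=e^{-\lambda}.
$$
Then $M/N=\lambda-K_*r^4$. So (9) holds, and $M\le L=Nr^5$. Given $Z$, construct $E$.

For each $\Omega$, take a conformal map $\phi:\mathbb H\to\Omega$. Apply the hypothesis to $Y=\phi^{-1}(Z\cap\Omega)$ to obtain $Y'$, and replace $Z\cap\Omega$ by $\phi(Y')$. The map $\phi$ extends continuously to the boundary, where it has bounded variation. The residue theorem and integration by parts give
$$
\sum_{a\in Y'}f(\phi(a))-\sum_{a\in Y}f(\phi(a))=-\frac1{2\pi i}\int_{\mathbb R}\varphi_{Y,Y'}\,d(f\circ\phi).
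$$
Since $|\varphi_{Y,Y'}|\le\tau$, we have a $\tau$-replacement. The density hypothesis of Lemma A.6 holds by conformal invariance.

Put $\lambda'=\lambda+r^5-K_*r^4$, and note that $L+M=N\lambda'$. Lemma A.6 proves $\mathrm P(\lambda',\alpha'\lambda',R')$ with
$$
\lambda'=\lambda+\lambda^{10/9}-K_*\lambda^{8/9},\qquad
\alpha'=\alpha\,\frac{1+K_*\lambda^{-2/9}}{1-K_*\lambda^{-1/9}},\qquad R'=R+3e^{-\lambda^{2/9}}.
$$
Neither $K_*$ nor $\lambda_0$ depends on $\alpha$.

*Iteration.* Choose $\lambda_0$ so large that, on $[\lambda_0,\infty)$, the map $\lambda\mapsto\lambda'$ is increasing and satisfies $\lambda'\ge2\lambda$. Enlarging $\lambda_0$, we may also assume that along every orbit the product of the ratios $\alpha'/\alpha$ is at most $2$ and the increments of $R$ sum to at most $1$.

The base case gives a single $\alpha_0\ge1$ such that $\mathrm P(\lambda,\alpha_0\lambda,1)$ holds for all $\lambda\in[\lambda_0,\lambda_0']$. The iterates of this interval cover $[\lambda_0,\infty)$. So $\mathrm P(\lambda,2\alpha_0\lambda,2)$ holds for all $\lambda\ge\lambda_0$.

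Since $U^1\le U$, the last statement of (P2) gives $\sup U^1_{Z'}\lesssim\lambda$. For $\lambda<\lambda_0$, use the result for $\lambda_0$. ∎

### A.5 Proofs of Main Theorems

Lemma A.7 still allows repeated points. The last lemma separates them.

**Lemma A.8 (separation).** *If $\lambda$ is large and $\sup U^1_Z\le\lambda$, there is $Z'$ with $d(Z,Z')\le e^{-\lambda}$ and $\sigma(Z')\ge e^{-K\lambda}$.*

*Proof.* Consider only the tiles $T$ that meet $Z$. Put $b_T=b_{Z\cap T}$, and let $T^j$ be the hyperbolic $j$-neighbourhood of $T$. Then $\deg b_T\lesssim\lambda$, and $|b_T|\ge e^{-K_1\lambda}$ outside $T^1$, for an absolute constant $K_1$.

Apply Lemma A.1 to the tile centres with weights $g$. Each centre has total weight $\lesssim\lambda$. With $O(\lambda^2)$ classes, we can make its weight inside its class at most $\kappa/\lambda$, for any fixed small $\kappa>0$. Tiles in one class are then far apart. If $\beta$ is any product of the $b_{T'}$ over other tiles in the class of $T$, then
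$$
|\beta|\ge1-K\kappa\ge\tfrac12,\qquad\operatorname{Im}z\,|\beta'(z)/\beta(z)|\lesssim\kappa\qquad\text{on }T^3.\tag{12}
$$
The second bound follows from the first by the Schwarz–Pick lemma.

*Moving the points.* Process the classes in turn. The points of each tile $T$ will be replaced by equally many new points in $T^1$.

For $T$ in the current class, list the moduli of the critical values of $b_T$ in $\mathbb H$. Also list $|b_T(w)|$ for the new points $w\in T^3$ produced by earlier classes. There are $O(\lambda)$ numbers on the list. So we can choose
$$
t_T=e^{-(K_1+2)\lambda}100^{-j},\qquad1\le j\lesssim\lambda,
$$
such that $[t_T/10,10t_T)$ contains none of them.

Group the tiles of the class by their value $t=t_T$. If $S$ is the multiset of points of one group, replace $P_S$ by $(P_S-tP_{\bar S})/(1-t)$. The new points are the solutions of $b_S=t$. By (12) and Rouché's theorem, each $T^1$ in the group receives exactly $|Z\cap T|$ of them.

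Each replacement costs at most $3t$ in the metric $d$. There are $O(\lambda^3)$ groups, so the total cost is at most $e^{-\lambda}$.

*Separation within a group.* Let $a$ be a new point from $T$. Then $t\le|b_T(a)|\le2t$. The disc of radius $t/2$ about $b_T(a)$ contains no critical value. So $b_T$ has an inverse branch on this disc through $a$, with values in $T^1$. Cauchy's estimate gives $\operatorname{Im}a\,|b_T'(a)|\gtrsim t$.

For $\kappa$ small, (12) then gives $\operatorname{Im}a\,|b_S'(a)|\gtrsim t$. The Blaschke product of the new points is a unimodular multiple of $(b_S-t)/(1-tb_S)$. It follows that these points have $\sigma\gtrsim t\ge e^{-K\lambda}$.

*Separation of all points.* If $w\in T^3$ is an earlier new point, then $\rho(a,w)\gtrsim t$, by Schwarz–Pick and the choice of $t$. Hence all pairs of new points have distance at least $e^{-K\lambda}$.

Fix a new point $a$. There are $O(1)$ tiles $T$ with $a\in T^3$. For each of these, other than the tile that produced $a$, let $a_T$ be its new point nearest to $a$. Every other new point $w$ of that tile has $\rho(a,w)\ge\rho(a_T,w)/2$. So each nearby tile contributes at least $e^{-K\lambda}$ to $\prod_{w\ne a}\rho(a,w)$. The remaining tiles together contribute at least $e^{-KU^1_Z(a)}\ge e^{-K\lambda}$. ∎

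**Proof of Theorem 4.3.** Transfer $Z$ to $\mathbb H$ by $\phi(z)=i(1+z)/(1-z)$, which preserves $\rho$. Apply Lemma A.7 and then Lemma A.8, with parameters of order $\log(1/\varepsilon)$. We obtain $Z'\subset\mathbb D$ with $\sigma(Z')\ge\varepsilon^K$ and $d(\phi Z,\phi Z')\le\varepsilon/4$. Now
$$
\phi(z)-\overline{\phi(a)}=\frac{2i(1-\bar az)}{(1-z)(1-\bar a)}.
$$
So $\log(q_{Z'}/q_Z)$ differs by a constant from the complex conjugate of $\varphi_{\phi Z,\phi Z'}(\overline{\phi(z)})$. The latter is bounded by $\varepsilon/4$, by the maximum principle. Since $\log(q_{Z'}/q_Z)$ vanishes at $0$, its modulus is at most $\varepsilon/2$. Hence $\|q_Z/q_{Z'}-1\|_\infty\le\varepsilon$. ∎

**Proof of Corollary 4.4.** By Carathéodory's theorem, there are finite Blaschke products $\Theta_n\to\Theta$ locally uniformly. All these functions have unit norm, so the convergence also holds in $H^2$.

Apply Theorem 4.3 to the zeros $Z_n$ of $\Theta_n$ with accuracy $\varepsilon/5$, and put $v_n=q_{Z_n'}/q_{Z_n}$. Then $\|v_n-1\|_\infty\le\varepsilon/4$. On the circle, $b_n=\Theta_n\bar v_n/v_n$ is a Blaschke product with zeros $Z_n'$.

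Along a subsequence, $v_n\to v$ and $b_n\to b$ locally uniformly and weak-$*$. Passing to the limit in $b_nv_n=\Theta_n\bar v_n$ gives $bv=\Theta\bar v$ almost everywhere. Thus $b$ is inner and $\|b-\Theta\|_\infty\le\varepsilon$.

By Hurwitz's theorem, the bound $(1-|a|^2)|b'(a)|\ge\varepsilon^K$ passes to every zero of $b$. Finally, (2), Möbius invariance and averaging over circles show that every hyperbolic disc of radius one contains a point where $|b_n|$ exceeds a positive constant depending only on $\varepsilon$. The same holds for $b$. A nontrivial singular factor would tend to zero nontangentially at some boundary point [7, Ch. II], which contradicts this. So $b$ is a Blaschke product. ∎
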